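\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\title{A Characterization of Similar Tests Based on\\ Projections of Localized Partial Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

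\begin{document}
\maketitle

\begin{abstract}
All similar tests based on finitely many projections of a Gaussian white noise with unknown, time-varying variance are determined. This noise is the limit of localized partial sums of non-stationary time series. A test is shown to be similar if and only if it differs from its level by a finite sum of terms, each antisymmetric under a change of sign on part of the time axis. For an arbitrary linear model of the variance, non-trivial two-sided similar tests exist if and only if phase retrieval fails on the span of the test functions. As an application, no asymptotically exact test for a constant mean that uses only a fixed number of polynomial, trigonometric or Gaussian random projections has local power above twice its level. For block means, exact tests are constructed that go beyond what the signs of disjoint contrasts can achieve.
\end{abstract}

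\noindent\textbf{Keywords:} Similar Tests, Self-Normalization, Local Stationarity, Bounded Completeness, Phase Retrieval, Change Detection

\noindent\textbf{MSC Classification:} 62F03, 62B05, 62G10, 62M10

\section{Introduction}\label{sec:intro}

Inference on the mean of a time series has to account for the long-run variance. Under stationarity, this nuisance parameter is a single number, and it can be removed without being estimated consistently. Projections of the data onto a few orthonormal functions are asymptotically independent normal variables with a common variance, so suitable ratios have $t$- or $F$-limits \citep{muller2007,sun2013}. Self-normalized change point tests rest on the same cancellation \citep{shao2010}. Under local stationarity, the long-run variance is a function $\sigma^2(\cdot)$, and the limits of the usual statistics depend on it \citep{zhou2013,casini2024}.

\cite{heinrichs2026} studies the localized partial sum process
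\[
G_n(t)=\frac{1}{\sqrt n h_n}\sum_{i=1}^n (X_{i,n}-\ex[X_{i,n}])\,K\Big(\frac{i/n-t}{h_n}\Big)
\]
of a piecewise locally stationary time series. The projections of $G_n$ onto test functions $\phi_1,\dots,\phi_p$ are asymptotically normal with covariances $\int_0^1\sigma^2\phi_i\phi_j$. This leads to tests for a constant mean based on $p$ polynomial or random projections. All of these tests require an estimator of $\sigma^2(\cdot)$ with two further tuning parameters, and the null rejection rates in Table~1 of that paper range from $0\%$ to about $35\%$ at the nominal level $5\%$.

We ask whether the estimator can be avoided. \emph{Which functions of the $p$ projections define a test whose limiting null rejection probability is the same for every $\sigma^2(\cdot)$?} Such a test is called similar. Ratios of quadratic forms need not be similar, but this does not rule out other constructions. For polynomial test functions, the covariance matrices have at most $2p+1$ free parameters out of $p(p+1)/2$, which seems to leave considerable room.

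Our main contribution is a complete answer, for arbitrary test functions and any finite-dimensional linear null hypothesis on the mean. There is one obvious source of similar tests. If two groups of projections are supported on disjoint sets of time points, they are independent. If the first group is also centered, then any bounded function that is odd in the first group has mean zero. Theorem~\ref{thm:main} shows that every similar test is a constant plus a finite sum of such terms. For polynomials, it follows that a similar test of level $\alpha$ has power at most $2\alpha$, and that a two-sided one ignores the data. This remains true if $\sigma^2$ is known to be smooth and arbitrarily close to a constant.

The proof lifts the problem to a space of higher dimension, where the noise has independent coordinates. There, similarity becomes a functional equation between bounded functions that are constant along different subspaces. We solve this equation by successive differencing, as in the proof of the Darmois--Skitovich theorem \citep{kagan1973}, combined with the averaging used in periodic decomposition problems \citep{laczkovich1990}.

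A second contribution concerns variances that lie in a given linear space. Theorem~\ref{thm:pr} shows that non-trivial two-sided similar tests exist precisely when some linear combination $g$ of the test functions cannot be recovered, up to sign, from the numbers $\int\sigma^2g^2$. This recovery problem is known as real phase retrieval \citep{balan2006,wang2019}. Theorem~\ref{thm:bounds} adds bounds on the attainable power and on the distributions of pivotal statistics.

Three lines of earlier work are closely related. The first is the theory of similar tests. If the test functions have disjoint supports and the null mean is known, the absolute values of the projections are complete, and the similar tests are the sign-flip tests. This argument goes back to \cite{lehmann1949} and underlies sign-based inference in regression \citep{coudin2009}. It is also the first step of our proof. For overlapping test functions, the null distributions generally form a curved exponential family that is not complete. \cite{wijsman1958} and \cite{linnik1968} construct many similar tests in such families when the sufficient statistic has a Lebesgue density, which is generally not the case for a single Gaussian vector. To our knowledge, neither the classification below nor the link to phase retrieval has appeared before. The second line gives up similarity and constructs conservative tests under heteroscedasticity \citep{ibragimov2010,potscher2025}. Our bounds do not apply to those tests. The third line constructs self-normalized statistics that remain pivotal under non-stationarity \citep{heinrichs2021,heinrichsmies2026}. Theorem~\ref{thm:bounds} shows that no pivot with a continuous distribution can be built from finitely many projections.

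Section~\ref{sec:prelim} describes the limit experiment, and Section~\ref{sec:main} states the main results. Section~\ref{sec:app} applies them to tests for a constant mean. All proofs are collected in Section~\ref{sec:proofs}.

\section{Mathematical Preliminaries}\label{sec:prelim}

\textbf{The Limit Experiment.} Let $\langle f,g\rangle=\int_0^1fg$, and let $W$ be an isonormal Gaussian process on $L^2([0,1])$. Fix linearly independent functions $\phi_1,\dots,\phi_p\in L^2([0,1])$, each represented by a Borel function. Write $\phi=(\phi_1,\dots,\phi_p)^T$, and let $V$ be their span. We observe
\[
Y(g)=\langle g,\mu\rangle+W(\sigma g),\qquad g\in V,
\]
where $\mu\in L^2([0,1])$. Thus $Y$ is a random element of the dual space $V^*$. We identify $V^*$ with $\R^p$ through $(Y(\phi_1),\dots,Y(\phi_p))$, so that
\[
Y\sim\Nc\big(\langle\phi,\mu\rangle,\Sigma(\sigma^2)\big),\qquad \Sigma(s)=\int_0^1s(t)\phi(t)\phi(t)^T\diff t.
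\]
A \emph{variance model} is a linear space $\Sc$ of bounded measurable functions on $[0,1]$ that contains the constants. The unknown $\sigma^2$ is an element of $\Sc$ with $\inf\sigma^2>0$. We write $\Lc=\{\Sigma(s):s\in\Sc\}$. The null hypothesis is $H_0:\mu\in\Mc$, for a finite-dimensional subspace $\Mc$ of $L^2([0,1])$. In change detection, $\Mc$ consists of the constants.

\medskip\noindent
\textbf{Similar Tests and Pivots.} A bounded Borel function $f:V^*\to\R$ is \emph{similar with mean $\alpha$} if $\ex_{\mu,\sigma}[f(Y)]=\alpha$ for all $\mu\in\Mc$ and all admissible $\sigma^2$. If $f$ takes values in $[0,1]$, it is a (possibly randomized) \emph{similar test of level $\alpha$}. A test $\psi$ is \emph{two-sided} if $\psi(-y)=\psi(y)$. A Borel function $T:V^*\to\R$ is a \emph{pivot} if $T(Y)$ has the same distribution throughout $H_0$. The \emph{maximal power} $\beta^*(\alpha)$ is the supremum of $\ex_{\mu,\sigma}[\psi(Y)]$ over all similar tests $\psi$ of level $\alpha$, all $\mu$ and all admissible $\sigma^2$. Throughout, ``a.e.'' refers to Lebesgue measure.

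\medskip\noindent
\textbf{Splits and Sign Terms.} A \emph{split} is a pair $(U,U')$ of subspaces of $V$ such that $U\perp\Mc$ and $uv=0$ a.e.\ for all $u\in U$, $v\in U'$. The choice $U'=\{0\}$ is allowed. A \emph{sign term} is a function on $V^*$ of the form
\[
y\mapsto b(y|_U,\,y|_{U'}),
\]
where $(U,U')$ is a split and $b$ is a bounded Borel function with $b(-x,x')=-b(x,x')$.

\section{Characterization of Similar Tests}\label{sec:main}

We use two assumptions, not always together.

\begin{assumption}\label{ass:var}
The variance model $\Sc$ contains all polynomials.
\end{assumption}

\begin{assumption}\label{ass:cent}
The test functions are orthogonal to $\Mc$.
\end{assumption}

Assumption~\ref{ass:var} says that $\sigma^2$ is not restricted to a parametric form. It holds for smooth, Lipschitz and piecewise Lipschitz variances. Assumption~\ref{ass:cent} says that $Y$ is centered under $H_0$, as it is for the tests of \cite{heinrichs2026}.

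\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:var} hold. A bounded Borel function $f$ is similar with mean $\alpha$ if and only if there are finitely many sign terms $f_1,\dots,f_k$ such that
\[
f=\alpha+f_1+\dots+f_k\qquad\text{a.e.}
\]
\end{theorem}

No continuity or invariance of $f$ is required, and the sum is exact rather than a limit. By Lemma~\ref{lem:analytic} below, the representation already follows if $\ex_{\mu,\sigma}[f(Y)]=\alpha$ for all $\mu\in\Mc$ and all polynomials $\sigma^2$ with $\|\sigma^2-1\|_\infty<\delta$, however small $\delta>0$ is. If $V$ consists of the step functions on a finite partition, the theorem lists all similar tests of a linear hypothesis in a Gaussian regression with unknown, unequal variances.

Suppose that no two non-zero elements of $V$ have disjoint supports. Then one component of every split is $\{0\}$, so every sign term is an odd function. The next theorem identifies the corresponding condition for every variance model.

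\begin{theorem}\label{thm:pr}
Let Assumption~\ref{ass:cent} hold, let $\Sc$ be any variance model, and let $\alpha\in(0,1/2)$. The following statements are equivalent.
\begin{enumerate}
\item Every $g\in V$ is determined up to sign by $(\int_0^1sg^2)_{s\in\Sc}$.
\item There are no non-zero $u,v\in V$ with $\int_0^1suv=0$ for all $s\in\Sc$.
\item Every similar function is a.e.\ the sum of a constant and an odd function.
\item Every two-sided similar test of level $\alpha$ equals $\alpha$ a.e.
\item $\beta^*(\alpha)\le2\alpha$.
\item The null distribution of every pivot is concentrated on at most two points.
\end{enumerate}
\end{theorem}

Statement 3 says that $YY^T$ is boundedly complete under $H_0$. This statistic is not complete unless $\Lc$ contains all symmetric matrices, since $Y^TAY$ has mean zero for every symmetric $A$ orthogonal to $\Lc$. The theorem therefore yields many Gaussian families that are boundedly complete but incomplete. Location families with this property were studied by \cite{mattner1993}, also by Fourier methods.

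The transition can be abrupt. Let $V$ be spanned by $\cos(2\pi kt)$ and $\sin(2\pi kt)$ for $1\le k\le d$, and let $\Sc$ consist of the trigonometric polynomials of degree at most $d'$. If $d'<2d$, then $\cos(4\pi dt)$ and $\sin(4\pi dt)$ are orthogonal to $\Sc$. The two projections of frequency $d$ are then independent with equal variances, and their ratio is a Cauchy pivot. If $d'\ge2d$, we may take $s=uv$ in statement 2, and no pivot takes more than two values.

To quantify what is possible when phase retrieval fails, we introduce three numbers.
\begin{itemize}
\item $\nu\in\N\cup\{\infty\}$ is the supremum, over $g\in V$, of the number of $g'\in V$ with $\int sg'^2=\int sg^2$ for all $s\in\Sc$.
\item $m$ is the largest number of non-zero elements of $V$ whose pairwise products vanish a.e.
\item $c$ is the smallest number of prime subspaces of $V$ whose intersection is $\{0\}$. Here a subspace $P$ is \emph{prime} if, for $u,v\in V$, $uv=0$ a.e.\ implies $u\in P$ or $v\in P$.
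\end{itemize}

\begin{theorem}\label{thm:bounds}
Let Assumption~\ref{ass:cent} hold and let $\alpha\in(0,1)$. Then $\beta^*(\alpha)\ge\min(1,\nu\alpha)$. If Assumption~\ref{ass:var} holds as well, then $2^m\le\nu$, $m\le c\le p$, and the following statements are true.
\begin{enumerate}
\item Every similar test $\psi$ of level $\alpha$ satisfies $\psi\le2^c\alpha$ a.e. In particular, $\beta^*(\alpha)\le2^c\alpha$.
\item The null distribution of every pivot is discrete, and its probabilities are multiples of $2^{-c}$.
\item Every discrete distribution on $\R$ whose probabilities are multiples of $2^{-m}$ is the null distribution of a pivot.
\end{enumerate}
\end{theorem}

Thus, under Assumption~\ref{ass:var}, no non-randomized test based on finitely many projections is similar at level $5\%$. Parts 1 and 2 remain valid without Assumption~\ref{ass:cent}, because a function that is similar for $\Mc$ is also similar for the null hypothesis $\mu=0$.

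If the test functions are real analytic on each of $q$ open intervals that cover $[0,1]$ up to finitely many points, then $c\le q$. Indeed, the functions in $V$ that vanish on one of the intervals form a prime subspace. If, moreover, the intervals are disjoint and each supports a non-zero element of $V$, then $m=c=q$. In this case, Theorem~\ref{thm:bounds} determines the distributions of pivots exactly and gives $\beta^*(\alpha)=\min(1,2^q\alpha)$, regardless of $p$. For general $V$, we do not determine where $\beta^*(\alpha)$ lies between the two bounds.

\section{Application to Change Detection}\label{sec:app}

Let $\Mc$ consist of the constants, and let the test functions have integral zero. Let $K\ge0$ be a symmetric kernel that is supported on $[-1,1]$, is Lipschitz continuous there and integrates to one. Suppose that $h_n\to0$ and $nh_n\to\infty$. Let $\hat\mu_h$ denote the local linear estimator with kernel $K$ and bandwidth $h$. As in \cite{heinrichs2026}, put
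\[
\tilde\mu_n=2\hat\mu_{h_n/\sqrt2}-\hat\mu_{h_n},\qquad S_n(g)=\sqrt n\,\langle g,\tilde\mu_n\rangle,\qquad \Sb_n=(S_n(\phi_1),\dots,S_n(\phi_p))^T.
\]
Whenever $\Sb_n$ converges weakly to $Y$ under $H_0$, an a.e.\ continuous similar test $\psi$ defines an asymptotically exact test $\psi(\Sb_n)$. For the converse, it is enough to consider the submodel
\begin{equation}\label{eq:model}
X_{i,n}=\mu_0+n^{-1/2}\mu(i/n)+\sigma(i/n)\eta_i,\qquad i=1,\dots,n,
\end{equation}
with $\mu_0\in\R$ and independent standard normal $\eta_i$. These errors are locally stationary if $\sigma$ is Lipschitz continuous. For arbitrary Borel functions $\psi_n:\R^p\to[0,1]$, let $\beta_n(\mu,\sigma)=\ex[\psi_n(\Sb_n)]$ under \eqref{eq:model}. This number does not depend on $\mu_0$. In this section, $\Sc=C([0,1])$.

\begin{proposition}\label{prop:transfer}
Suppose that, for some $\delta>0$, $\beta_n(0,\sigma)\to\alpha$ for every positive polynomial $\sigma^2$ with $\|\sigma^2-1\|_\infty<\delta$. Then every subsequence has a further subsequence, and a similar test $\psi$ of level $\alpha$, along which
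\[
\beta_n(\mu,\sigma)\to\ex_{\mu,\sigma}[\psi(Y)]
\]
for all continuous $\mu$ and all continuous $\sigma>0$. In particular, $\limsup_n\beta_n(\mu,\sigma)\le2^c\alpha$. If $c=1$, then
\begin{equation}\label{eq:power}
\beta_n(\mu,\sigma)+\beta_n(-\mu,\sigma)\to2\alpha.
\end{equation}
\end{proposition}

The restriction to local alternatives is needed because $\psi_n$ may depend on $n$. For instance, one may reject whenever $|\Sb_n|>\log n$, and with probability $\alpha$ otherwise. If $\psi_n=\psi$ is fixed, then $\psi\le2^c\alpha$ a.e., and the power bound holds for every alternative under which $\Sb_n$ has a density.

\subsection{Testing for a Polynomial Trend}

Let $\phi_i(t)=t^i-1/(i+1)$ for $i=1,\dots,p$. A product of non-zero polynomials is non-zero, so $c=1$ and \eqref{eq:power} applies. Hence every asymptotically exact two-sided test based on $\Sb_n$ has local power $\alpha$, whatever the degree $p$. In contrast, the Wald test with a consistent estimator of $\sigma^2$ has a non-central $\chi^2$ limit under local alternatives. Information beyond the $p$ projections is therefore indispensable. For $p\ge4$, we have $\dim\Lc\le2p+1<p(p+1)/2$, so this conclusion does not follow from ordinary completeness.

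\subsection{Testing for Arbitrary Changes}

For trigonometric polynomials, $c=1$ holds for the same reason. Now let $(e_k)_{k\in\N}$ be any orthonormal basis of $L^2([0,1])$, let $a_k\ne0$ with $\sum_ka_k^2<\infty$, and let $\xi_{jk}$ be independent standard normal variables. Consider the random test functions
\[
\Phi_j=\sum_{k=1}^\infty a_k\xi_{jk}e_k,\qquad \phi_j=\Phi_j-\int_0^1\Phi_j,\qquad j=1,\dots,p.
\]

\begin{proposition}\label{prop:random}
Almost surely, $\phi_1,\dots,\phi_p$ are linearly independent and $c=1$.
\end{proposition}

Thus \eqref{eq:power} also applies to random projection tests whose level is exact conditionally on the test functions. This is the sense in which \cite{heinrichs2026} calibrates them.

\subsection{Testing with Block Means}

Divide $[0,1]$ into $q\ge2$ intervals $I_1,\dots,I_q$ of equal length, and let $V$ consist of the corresponding step functions with integral zero. Observing $Y$ amounts to observing the differences of the independent block means $Y_j=q\{\langle\id_{I_j},\mu\rangle+W(\sigma\id_{I_j})\}$. Here $p=q-1$ and $m=\lfloor q/2\rfloor$.

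The classical exact test for trend uses the signs of $\lfloor q/2\rfloor$ differences of disjoint pairs \citep{cox1955}. Any test based on the signs of disjointly supported contrasts has power at most $2^{\lfloor q/2\rfloor}\alpha$. If it is non-randomized, its level is a multiple of $2^{-\lfloor q/2\rfloor}$. Adding sign terms from different splits removes both limitations.

\begin{proposition}\label{prop:blocks}
\leavevmode
\begin{enumerate}
\item If $q$ is even, then $\beta^*(\alpha)=\min(1,2^{q-1}\alpha)$.
\item Let $q\ge5$, and let $A$ be the event that the signs of
\[
Y_2-Y_1,\quad Y_4-Y_2,\quad Y_5-Y_4,\quad Y_3-Y_5,\quad Y_1-Y_3
\]
form a cyclic shift of $(+,+,+,-,-)$. Under $H_0$, $\pr(A)=1/8$ for every $\sigma$.
\end{enumerate}
\end{proposition}

The tests constructed for part 1 serve only to show that the bound is sharp. Part 2 gives a simple rank test, because $A$ occurs whenever $Y_1<\dots<Y_5$. For $q=5k$, divide the blocks into $k$ groups of five. Reject if the analogue of $A$ occurs in every group, either for $Y$ or for $-Y$. The groups are independent, so the level is exactly $2\cdot8^{-k}$. For every strictly monotone $\mu$, the power against $\lambda\mu$ tends to one as $\lambda\to\infty$. With ten blocks, the level is $1/32$, whereas no non-trivial, non-randomized two-sided test based on signs of disjoint contrasts has a level below $1/16$.

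\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:analytic}
Let $f$ be a bounded Borel function and $\delta\in(0,1)$. Suppose that $\ex_{\mu,\sigma}[f(Y)]=\alpha$ for all $\mu\in\Mc$ and all $\sigma^2\in\Sc$ with $\|\sigma^2-1\|_\infty<\delta$. Then $\int f\diff\Nc(\langle\phi,\mu\rangle,\Sigma)=\alpha$ for all $\mu\in\Mc$ and all positive definite $\Sigma\in\Lc$.
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma(s)$ with $s\in\Sc$, not necessarily positive. The matrices $\Sigma_\theta=\Sigma(1-\theta+\theta s)$ are positive definite for $\theta$ in an open interval containing $[0,1]$. On this interval, $\theta\mapsto\int f\diff\Nc(\langle\phi,\mu\rangle,\Sigma_\theta)$ is real analytic, being $(\det\Sigma_\theta)^{-1/2}$ times a Laplace transform evaluated at $\Sigma_\theta^{-1}$. It equals $\alpha$ near $\theta=0$, and hence at $\theta=1$.
\end{proof}

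\begin{lemma}\label{lem:points}
The space $\Lc$ is the same for all variance models satisfying Assumption~\ref{ass:var}. It has a basis of the form $\phi(t_j)\phi(t_j)^T$, $j=1,\dots,N$. For $u,v\in V$,
\begin{equation}\label{eq:points}
uv=0\ \text{a.e.}\quad\Longleftrightarrow\quad u(t_j)v(t_j)=0\ \text{for all } j=1,\dots,N.
\end{equation}
In particular, the vectors $\phi(t_1),\dots,\phi(t_N)$ span $\R^p$.
\end{lemma}

\begin{proof}
Equip the symmetric matrices with the trace inner product. An integrable function that is orthogonal to all polynomials vanishes a.e. Hence $A\in\Lc^\perp$ if and only if $\phi^TA\phi=0$ a.e., which does not depend on $\Sc$. Applying this to a basis of $\Lc^\perp$ shows that $\phi(t)\phi(t)^T\in\Lc$ for all $t$ outside a null set. A symmetric matrix orthogonal to all these matrices belongs to $\Lc^\perp$. They therefore span $\Lc$, and we select a basis among them. For $u=a^T\phi$ and $v=b^T\phi$, both sides of \eqref{eq:points} state that $ab^T+ba^T\in\Lc^\perp$. The last claim is the case $u=v$.
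\end{proof}

For a subspace $L\subset\R^d$, we call $F\in L^\infty(\R^d)$ \emph{$L$-invariant} if, for every $z\in L$, $F(\cdot+z)=F$ a.e. By Fubini's theorem, $F$ then agrees a.e.\ with a bounded Borel function of the orthogonal projection onto $L^\perp$.

\begin{lemma}\label{lem:ridge}
Let $L_1,\dots,L_k$ be subspaces of $\R^d$, not necessarily distinct. Let $F_i\in L^\infty(\R^d)$ be $L_i$-invariant, and suppose that $F_1+\dots+F_k=0$. Then there are $(L_i+L_j)$-invariant functions $F_{ij}\in L^\infty(\R^d)$ such that
\[
F_{ij}=-F_{ji}\qquad\text{and}\qquad F_i=\sum_{j=1}^kF_{ij}.
\]
\end{lemma}

\begin{proof}
Fix a free ultrafilter on $\N$. For $F\in L^\infty(\R^d)$ and $R\in\N$, average $F(\cdot+z)$ over $z$ in the centered ball of radius $R$ in $L_j$. Let $\Pi_jF$ be the weak$^*$ limit of these averages along the ultrafilter. The operator $\Pi_j$ is linear, commutes with all translations, and fixes $L_j$-invariant functions. A fixed translation in $L_j$ changes the $R$-th average by $O(1/R)$ in the $L^\infty$-norm, so $\Pi_jF$ is $L_j$-invariant. Since $\Pi_j$ commutes with translations, it also preserves invariance under any other subspace.

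We argue by induction on $k$, the case $k=1$ being trivial. Let $D_1$ be the identity $I$, and let $D_j=(I-\Pi_j)D_{j-1}$ for $j=2,\dots,k$. For $j\ge2$, the function $D_{j-1}F_j$ is $L_j$-invariant. Hence $D_jF_j=0$, and so $D_kF_j=0$. As the $F_i$ sum to zero, also $D_kF_1=0$. Telescoping gives
\[
F_1=\sum_{j=2}^k(D_{j-1}-D_j)F_1=\sum_{j=2}^kF_{1j},\qquad F_{1j}:=\Pi_jD_{j-1}F_1,
\]
and $F_{1j}$ is $(L_1+L_j)$-invariant. The functions $F_j+F_{1j}$, $j=2,\dots,k$, are $L_j$-invariant and sum to zero. The induction hypothesis provides $F_{ij}$ for $i,j\ge2$. We finish by setting $F_{j1}=-F_{1j}$ and $F_{11}=0$.
\end{proof}

\begin{lemma}\label{lem:power}
Let $\kappa>1$. If some similar test $f$ of level $1/\kappa$ equals one on a non-empty open set, then $\beta^*(\alpha)\ge\min(1,\kappa\alpha)$ for all $\alpha\in(0,1)$.
\end{lemma}

\begin{proof}
Take $\psi=\kappa\alpha f$ if $\kappa\alpha\le1$. Otherwise take $\psi=f+\theta(1-f)$, with $\theta\in(0,1)$ chosen so that the level is $\alpha$. Choose $\mu\in V$ such that $\langle\phi,\mu\rangle$ lies in the open set, and let $\sigma$ be a constant tending to zero.
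\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $(U,U')$ be a split. Under $H_0$, the Gaussian vector $Y|_U$ is centered and uncorrelated with $Y|_{U'}$. Hence $(Y|_U,Y|_{U'})$ has the same distribution as $(-Y|_U,Y|_{U'})$, and every sign term has mean zero. This proves sufficiency. For necessity, let $f$ be similar with mean $\alpha$.

\medskip\noindent
\emph{Step 1: Lifting.} Let $\mu_1,\dots,\mu_r$ be a basis of $\Mc$, and let $t_1,\dots,t_N$ be as in Lemma~\ref{lem:points}. For $g\in V$, put
\[
\tilde g=\big(\langle g,\mu_1\rangle,\dots,\langle g,\mu_r\rangle,\,g(t_1),\dots,g(t_N)\big)^T\in\R^{r+N}.
\]
The map $g\mapsto\tilde g$ is injective by Lemma~\ref{lem:points}. Denote its image by $\tilde V$. Define $\pi:\R^{r+N}\to V^*$ by $\pi(z)(g)=\tilde g^Tz$. Then $\pi$ is surjective with kernel $L=\tilde V^\perp$, and $F=(f-\alpha)\circ\pi$ is $L$-invariant.

Let $\Gamma$ be the group of the $2^N$ diagonal matrices that fix the first $r$ coordinates and change the signs of some of the last $N$. Fix $x\in\R^r$, and let $Z=(Z_1,\dots,Z_N)$ have independent coordinates $Z_j\sim\Nc(0,\tau_j)$ with $\tau_j>0$. Then
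\[
\pi(x,Z)\sim\Nc\Big(\Big\langle\phi,\sum_{l=1}^rx_l\mu_l\Big\rangle,\ \sum_{j=1}^N\tau_j\phi(t_j)\phi(t_j)^T\Big).
\]
The covariance matrix is a positive definite element of $\Lc$. Lemma~\ref{lem:analytic} gives $\ex[F(x,Z)]=0$.

By symmetry of $Z$, the function $\bar F=\sum_{\eps\in\Gamma}F\circ\eps$ also satisfies $\ex[\bar F(x,Z)]=0$ for all $\tau_1,\dots,\tau_N>0$. It is even in each of its last $N$ arguments. Uniqueness of Laplace transforms, in the variables $Z_1^2,\dots,Z_N^2$, shows that $\bar F(x,\cdot)=0$ a.e. Since $x$ was arbitrary,
\begin{equation}\label{eq:functional}
\sum_{\eps\in\Gamma}F\circ\eps=0\qquad\text{a.e.\ on }\R^{r+N}.
\end{equation}

\medskip\noindent
\emph{Step 2: Solving the functional equation.} The function $F\circ\eps$ is $\eps L$-invariant. By \eqref{eq:functional} and Lemma~\ref{lem:ridge}, there are bounded $(\eps L+\eps'L)$-invariant functions $F_{\eps,\eps'}=-F_{\eps',\eps}$ with $F\circ\eps=\sum_{\eps'\in\Gamma}F_{\eps,\eps'}$. For $\gamma\in\Gamma$, define
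\[
H_\gamma=2^{-N}\sum_{\eps\in\Gamma}F_{\eps,\eps\gamma}\circ\eps.
\]
The group $\Gamma$ is commutative and its elements are involutions. Hence
\begin{equation}\label{eq:sum}
\sum_{\gamma\in\Gamma}H_\gamma=2^{-N}\sum_{\eps\in\Gamma}F\circ\eps\circ\eps=F.
\end{equation}
Each summand of $H_\gamma$ is invariant under $\eps(\eps L+\eps\gamma L)=L+\gamma L$. Finally, the substitution $\eps'=\eps\gamma$ yields
\begin{equation}\label{eq:anti}
H_\gamma\circ\gamma=2^{-N}\sum_{\eps'\in\Gamma}F_{\eps'\gamma,\eps'}\circ\eps'=-H_\gamma.
\end{equation}

\medskip\noindent
\emph{Step 3: Identification of the terms.} The space $(L+\gamma L)^\perp=\tilde V\cap\gamma\tilde V$ is mapped onto itself by $\gamma$. It is therefore the direct sum of two eigenspaces, which are the images under $g\mapsto\tilde g$ of
\[
U=\{u\in V:\gamma\tilde u=-\tilde u\}\qquad\text{and}\qquad U'=\{v\in V:\gamma\tilde v=\tilde v\}.
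\]
For $u\in U$, the vector $\tilde u$ vanishes in all coordinates that $\gamma$ fixes. In particular, $U\perp\Mc$. For $v\in U'$, the vector $\tilde v$ vanishes in all other coordinates. By \eqref{eq:points}, $(U,U')$ is a split.

The orthogonal projection of $z$ onto $\tilde V\cap\gamma\tilde V$ is determined by $(\pi(z)|_U,\pi(z)|_{U'})$. Thus
\[
H_\gamma(z)=b_\gamma\big(\pi(z)|_U,\,\pi(z)|_{U'}\big)\qquad\text{a.e.}
\]
for a bounded Borel function $b_\gamma$. Replacing $z$ by $\gamma z$ changes the sign of the first argument and fixes the second. By \eqref{eq:anti}, we may replace $b_\gamma(x,x')$ by $\{b_\gamma(x,x')-b_\gamma(-x,x')\}/2$. Then $H_\gamma=f_\gamma\circ\pi$ a.e.\ for a sign term $f_\gamma$. As $\pi$ is linear and surjective, \eqref{eq:sum} gives $f-\alpha=\sum_{\gamma\in\Gamma}f_\gamma$ a.e.\ on $V^*$. \qed

\subsection{Proof of Theorem~\ref{thm:pr}}

Statements 1 and 2 are equivalent because $g^2-g'^2=(g-g')(g+g')$.

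\medskip\noindent
\emph{Statement 2 implies statement 3.} All null distributions are symmetric. After subtracting the mean and the odd part, it suffices to show that an even similar function $f$ with mean zero vanishes a.e.

The space $\Lc$ contains the positive definite matrix $\Sigma(1)$, so it has a basis $\Sigma_1,\dots,\Sigma_k$ of positive definite matrices. Define
\[
Q:\R^p\to\R^k,\qquad Q(\xi)=\tfrac12\big(\xi^T\Sigma_1\xi,\dots,\xi^T\Sigma_k\xi\big).
\]
Let $\Lambda$ be the tempered distribution $\Lambda(\chi)=\int f\check\chi$, where $\check\chi(y)=(2\pi)^{-p}\int e^{-i\xi^Ty}\chi(\xi)\diff\xi$. For $z\in(0,\infty)^k$, the function $e^{-z\cdot Q}$ is the characteristic function of $\Nc(0,\sum_lz_l\Sigma_l)$. By Lemma~\ref{lem:analytic},
\begin{equation}\label{eq:laplace}
\Lambda(e^{-z\cdot Q})=0.
\end{equation}
The map $z\mapsto e^{-z\cdot Q}$ is holomorphic from $\{z\in\mathbb{C}^k:\operatorname{Re}z_l>0\text{ for all }l\}$ into the Schwartz space. Hence \eqref{eq:laplace} holds on this entire set.

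Let $\omega\in C_c^\infty(\R^k)$ and $z_0=(1,\dots,1)$. Fourier inversion of $\omega(x)e^{z_0\cdot x}$ provides a Schwartz function $w$ such that
\[
\omega\circ Q=\int_{\R^k}w(\tau)\,e^{-(z_0+i\tau)\cdot Q}\diff\tau.
\]
Each Schwartz seminorm of $e^{-(z_0+i\tau)\cdot Q}$ grows at most polynomially in $\tau$. The integral therefore converges in the Schwartz space, and
\begin{equation}\label{eq:push}
\Lambda(\omega\circ Q)=0\qquad\text{for all }\omega\in C_c^\infty(\R^k).
\end{equation}

Statement 2 says that $(\xi^T\Sigma_l\xi')_{l\le k}\ne0$ whenever $\xi,\xi'\ne0$. This has two consequences. First, the derivative of $Q$ is injective at every $\xi\ne0$. Second, $Q(\xi)=Q(\xi')$ means that $(\xi-\xi')^T\Sigma_l(\xi+\xi')=0$ for all $l$, and so forces $\xi'=\pm\xi$. Moreover, $|Q(\xi)|/|\xi|^2$ is bounded away from $0$ and $\infty$. Thus $Q$ induces a proper injective immersion of the manifold $(\R^p\setminus\{0\})/\{\pm1\}$ into $\R^k\setminus\{0\}$, that is, an embedding with closed image.

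A compactly supported smooth function on a closed embedded submanifold extends to such a function on the ambient manifold. Hence every even $\chi\in C_c^\infty(\R^p\setminus\{0\})$ has the form $\omega\circ Q$, and $\Lambda(\chi)=0$ by \eqref{eq:push}. Since $f$ is even, $\Lambda$ also vanishes on odd test functions. So $\Lambda$ is supported in $\{0\}$, and $f$ agrees a.e.\ with a polynomial. This polynomial is bounded and has mean zero, so it vanishes.

\medskip\noindent
\emph{Statement 3 implies statements 4, 5 and 6.} By statement 3, every similar test $\psi$ of level $\alpha$ satisfies $\psi(y)+\psi(-y)=2\alpha$ a.e. This gives statements 4 and 5. For a pivot $T$, the same identity for $\id(T\le x)$ shows that its distribution function takes values in $\{0,1/2,1\}$.

\medskip\noindent
\emph{Each of statements 4, 5 and 6 implies statement 2.} Suppose that $u,v\ne0$ satisfy $\int suv=0$ for all $s\in\Sc$. Then $u$ and $v$ are orthogonal, and $\sgn Y(u)$ and $\sgn Y(v)$ are independent fair signs throughout $H_0$. The test $\alpha\{1+\sgn Y(u)\sgn Y(v)\}$ violates statement 4, and the pivot $2\sgn Y(u)+\sgn Y(v)$ violates statement 6. Lemma~\ref{lem:power}, applied to $\id(Y(u)>0,\,Y(v)>0)$, gives $\beta^*(\alpha)\ge\min(1,4\alpha)>2\alpha$. \qed

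\subsection{Proof of Theorem~\ref{thm:bounds}}

Let $\kappa$ be an integer with $2\le\kappa\le\nu$. Choose distinct $g_1,\dots,g_\kappa\in V$ such that, for each $s\in\Sc$, $\int sg_i^2$ does not depend on $i$. Under every null distribution, $Y(g_1),\dots,Y(g_\kappa)$ then have the same marginal law. Choose $y\in V^*$ for which the numbers $y(g_i)$ are distinct, and partition $\R$ into intervals $J_1,\dots,J_\kappa$ with $y(g_i)$ in the interior of $J_i$. The test
\[
f(Y)=\frac1\kappa\sum_{i=1}^\kappa\id\big(Y(g_i)\in J_i\big)
\]
is similar of level $1/\kappa$ and equals one near $y$. Lemma~\ref{lem:power} gives $\beta^*(\alpha)\ge\min(1,\nu\alpha)$.

Now let Assumption~\ref{ass:var} hold. Let $u_1,\dots,u_m\in V$ be non-zero with disjoint supports. The $2^m$ functions $\pm u_1\pm\dots\pm u_m$ have the same square, so $\nu\ge2^m$. The signs of $Y(u_1),\dots,Y(u_m)$ are independent and fair under $H_0$, which proves part 3. By \eqref{eq:points}, each subspace $\{g\in V:g(t_j)=0\}$ is prime. Choosing $p$ indices for which the vectors $\phi(t_j)$ form a basis of $\R^p$ shows that $c\le p$.

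Let $P_1,\dots,P_c$ be prime subspaces with intersection $\{0\}$. Their annihilators span $V^*$. We can therefore write $V^*=R_1\oplus\dots\oplus R_c$, where the elements of $R_j$ vanish on $P_j$. For $\zeta\in\{\pm1\}^c$ and $y=\sum_jy_j$ with $y_j\in R_j$, put $\zeta y=\sum_j\zeta_jy_j$.

Consider a split $(U,U')$. For each $j$, primality implies $U\subset P_j$ or $U'\subset P_j$. Set $\zeta_j=-1$ if $U'\subset P_j$, and $\zeta_j=1$ otherwise. Then $(\zeta y)|_U=-y|_U$ and $(\zeta y)|_{U'}=y|_{U'}$ for all $y$. So every sign term changes sign under some element of $\{\pm1\}^c$, and its average over this group is zero. By Theorem~\ref{thm:main}, every similar function $f$ with mean $a$ satisfies
\begin{equation}\label{eq:average}
\sum_{\zeta\in\{\pm1\}^c}f(\zeta y)=2^ca\qquad\text{for a.e.\ }y.
\end{equation}
For $f=\psi\ge0$, this proves part 1. For $f=\id(T\le x)$, it shows that the distribution function of a pivot $T$ takes values in $2^{-c}\Z$, which proves part 2. Finally, parts 2 and 3 together imply $m\le c$. \qed

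\subsection{Proofs of the Results from Section~\ref{sec:app}}

\subsubsection{Proof of Proposition~\ref{prop:transfer}}

We first show that the distribution of $\Sb_n$ under \eqref{eq:model} converges in total variation. Write $h=h_n$, $x_i=(i/n-t)/h$ and $M_j=(nh)^{-1}\sum_ix_i^jK(x_i)$. The weight of $X_{i,n}$ in $\hat\mu_h(t)$ is
\[
\frac{K(x_i)}{nh}\cdot\frac{M_2-M_1x_i}{M_0M_2-M_1^2}.
\]
Uniformly in $t$, the sum $M_j$ differs by $O(1/(nh))$ from the integral of $x^jK(x)$ over $[-t/h,(1-t)/h]$. For $h\le1/2$, this interval contains $[0,1]$ or $[-1,0]$. As $K\ge0$, the denominator $M_0M_2-M_1^2$ is bounded away from zero for large $n$. It follows that $\tilde\mu_n(t)=\sum_iw_i(t)X_{i,n}$ with
\[
\sum_iw_i(t)=1,\qquad |w_i(t)|\le\frac{C}{nh}\,\id(|x_i|\le1),\qquad nh\,w_i(t)=K^*(x_i)+o(1).
\]
The last relation holds uniformly in $i$ and $t\in[h,1-h]$, and $K^*(x)=2\sqrt2K(\sqrt2x)-K(x)$ integrates to one.

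For $g\in L^2([0,1])$, define the step function $T_ng(x)=n\int_0^1w_{\lceil nx\rceil}(t)g(t)\diff t$. For large $n$, we have $|T_ng(x)|\le Ch^{-1}\int_{|t-x|\le2h}|g(t)|\diff t$. By Young's inequality, the operators $T_n$ are uniformly bounded on $L^2([0,1])$. For continuous $g$, $T_ng\to g$ boundedly and pointwise on $(0,1)$. By density, $T_ng\to g$ in $L^2([0,1])$ for all $g$.

Since $S_n(g)=n^{-1/2}\sum_iT_ng(i/n)X_{i,n}$, the vector $\Sb_n$ is Gaussian. The level $\mu_0$ cancels because $\sum_iw_i=1$ and $\int\phi_j=0$. The means and covariances are
\[
\int_0^1T_n\phi_j(x)\,\mu\Big(\frac{\lceil nx\rceil}{n}\Big)\diff x\qquad\text{and}\qquad\int_0^1T_n\phi_j(x)\,T_n\phi_l(x)\,\sigma^2\Big(\frac{\lceil nx\rceil}{n}\Big)\diff x.
\]
They converge to those of $Y$. As $\Sigma(\sigma^2)$ is positive definite, Scheff\'e's lemma shows that the densities converge in $L^1(\R^p)$.

The rest is the usual compactness argument for tests. Every subsequence of $(\psi_n)$ has a further subsequence that converges weak$^*$ in $L^\infty(\R^p)$ to a test $\psi$. Along it, $\beta_n(\mu,\sigma)\to\ex_{\mu,\sigma}[\psi(Y)]$ for all continuous $\mu$ and $\sigma>0$. By Lemma~\ref{lem:analytic}, applied to the polynomial variance model, and by Lemma~\ref{lem:points}, $\psi$ is similar of level $\alpha$. The remaining claims follow from \eqref{eq:average}, which reads $\psi(y)+\psi(-y)=2\alpha$ if $c=1$. \qed

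\subsubsection{Proof of Proposition~\ref{prop:random}}

Let $g_j(t)=\cos(2\pi3^jt)$. The products $g_ig_j$, $i\le j$, have distinct highest frequencies and are thus linearly independent. For $f=(f_1,\dots,f_p)\in L^2([0,1])^p$, put $\bar f_j=\int f_j$ and
\[
\Delta(f)=\det\Big(\int_0^1g_kg_l\,(f_i-\bar f_i)(f_j-\bar f_j)\Big)_{k\le l,\ i\le j}.
\]
This is a continuous homogeneous polynomial, and $\Delta(g_1,\dots,g_p)$ is a positive Gram determinant. By density, $\Delta(f^\circ)\ne0$ for some $f^\circ$ with only finitely many non-zero coefficients $\langle f^\circ_j,e_k\rangle$.

Decompose the array $(\xi_{jk})$ along the direction $(\langle f^\circ_j,e_k\rangle/a_k)_{j,k}$ and its orthogonal complement. This gives $(\Phi_1,\dots,\Phi_p)=\Phi'+\theta f^\circ$, where $\theta$ is a non-degenerate normal variable independent of $\Phi'$. Given $\Phi'$, the expression $\Delta(\Phi'+\theta f^\circ)$ is a polynomial in $\theta$ with leading coefficient $\Delta(f^\circ)$. It is therefore non-zero almost surely.

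On this event, the products $\phi_i\phi_j$, $i\le j$, are linearly independent. Then $(a^T\phi)(b^T\phi)=0$ a.e.\ implies $ab^T+ba^T=0$, so that $a=0$ or $b=0$. Hence the $\phi_j$ are linearly independent and $\{0\}$ is prime. \qed

\subsubsection{Proof of Proposition~\ref{prop:blocks}}

\emph{Part 1.} The upper bound follows from Theorem~\ref{thm:bounds}, since $c\le p=q-1$. For the lower bound, let $a=(1,2,\dots,q)$. For $E\subset\{1,\dots,q\}$ and $y\in\R^q$, put $\osc_E(y)=\max_{i,j\in E}|y_i-y_j|$, with $\osc_\emptyset=0$. Define
\[
B_E^\pm=\Big\{y:\ \osc_E(y\mp a)<\tfrac12,\ \ \osc_{E^c}(y-a)<\tfrac12\Big\},\qquad f=1+\sum_E\big(\id_{B_E^+}-\id_{B_E^-}\big),
\]
where the sum runs over the $2^{q-1}-1$ non-empty sets $E$ of even cardinality. Each summand is a sign term for the split formed by the elements of $V$ supported on the blocks in $E$ and in $E^c$, respectively. Thus $f$ is similar with mean one.

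We claim that the sets $B_E^-$ are pairwise disjoint. Suppose that $y\in B_E^-\cap B_{E'}^-$ with $E\ne E'$. If $E\setminus E'$ or $E'\setminus E$ contains two indices $i\ne j$, then $y_i-y_j$ is within $1/2$ of both $j-i$ and $i-j$, which is impossible. By parity, the only remaining case is $E\setminus E'=\{i\}$ and $E'\setminus E=\{j\}$. Then $E\cap E'$ and $(E\cup E')^c$ have odd cardinality, so we can choose $k\in E\cap E'$ and $l\notin E\cup E'$. Both $y_i+i$ and $y_j+j$ differ from $y_k+k$ by less than $1/2$. Both $y_i-i$ and $y_j-j$ differ from $y_l-l$ by less than $1/2$. Subtracting gives $|2i-2j|<2$, a contradiction.

Consequently, $0\le f\le2^{q-1}$. Near $a$, all the sets $B_E^+$ and none of the sets $B_E^-$ are met, so $f=2^{q-1}$ there. Lemma~\ref{lem:power}, applied to $2^{1-q}f$, completes the proof of part 1.

\medskip\noindent
\emph{Part 2.} Denote the five signs by $\zeta_1,\dots,\zeta_5$, with indices modulo $5$, and let $R=\sum_{i=1}^5\zeta_i\zeta_{i+2}$. The differences that define $\zeta_i$ and $\zeta_{i+2}$ involve disjoint pairs of blocks. Each summand is therefore a sign term, and $\ex[R]=0$ under $H_0$.

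The product of the five summands is one, so an even number of them is negative. If none were negative, all $\zeta_i$ would agree. This is impossible because the five differences sum to zero. Hence $R\in\{1,-3\}$ almost surely, and $\ex[R]=0$ forces $\pr(R=-3)=1/4$.

We have $R=-3$ exactly when one summand is positive. There are ten such sign vectors, namely the five cyclic shifts of $(+,+,+,-,-)$ and their negatives. By symmetry of $Y$, we conclude that $\pr(A)=1/8$. \qed

\begin{thebibliography}{99}

\bibitem[Balan et~al.(2006)]{balan2006}
Balan, R., Casazza, P., Edidin, D. (2006). On signal reconstruction without phase. \emph{Applied and Computational Harmonic Analysis} 20, 345--356.

\bibitem[Casini(2024)]{casini2024}
Casini, A. (2024). The fixed-$b$ limiting distribution and the ERP of HAR tests under nonstationarity. \emph{Journal of Econometrics} 238, 105625.

\bibitem[Coudin and Dufour(2009)]{coudin2009}
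Coudin, E., Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econometrics Journal} 12, S19--S49.

\bibitem[Cox and Stuart(1955)]{cox1955}
Cox, D.R., Stuart, A. (1955). Some quick sign tests for trend in location and dispersion. \emph{Biometrika} 42, 80--95.

\bibitem[Heinrichs(2026)]{heinrichs2026}
Heinrichs, F. (2026). A functional central limit theorem for localized partial sums of non-stationary time series. arXiv:2607.17697.

\bibitem[Heinrichs and Dette(2021)]{heinrichs2021}
Heinrichs, F., Dette, H. (2021). A distribution free test for changes in the trend function of locally stationary processes. \emph{Electronic Journal of Statistics} 15, 3762--3797.

\bibitem[Heinrichs and Mies(2026)]{heinrichsmies2026}
Heinrichs, F., Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.

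\bibitem[Ibragimov and M\"uller(2010)]{ibragimov2010}
Ibragimov, R., M\"uller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics} 28, 453--468.

\bibitem[Kagan et~al.(1973)]{kagan1973}
Kagan, A.M., Linnik, Yu.V., Rao, C.R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley, New York.

\bibitem[Laczkovich and R\'ev\'esz(1990)]{laczkovich1990}
Laczkovich, M., R\'ev\'esz, Sz.Gy. (1990). Decompositions into the sum of periodic functions belonging to a given Banach space. \emph{Acta Mathematica Hungarica} 55, 353--363.

\bibitem[Lehmann and Stein(1949)]{lehmann1949}
Lehmann, E.L., Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics} 20, 28--45.

\bibitem[Linnik(1968)]{linnik1968}
Linnik, Yu.V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society, Providence.

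\bibitem[Mattner(1993)]{mattner1993}
Mattner, L. (1993). Some incomplete but boundedly complete location families. \emph{Annals of Statistics} 21, 2158--2162.

\bibitem[M\"uller(2007)]{muller2007}
M\"uller, U.K. (2007). A theory of robust long-run variance estimation. \emph{Journal of Econometrics} 141, 1331--1352.

\bibitem[P\"otscher and Preinerstorfer(2025)]{potscher2025}
P\"otscher, B.M., Preinerstorfer, D. (2025). Valid heteroskedasticity robust testing. \emph{Econometric Theory} 41, 249--301.

\bibitem[Shao and Zhang(2010)]{shao2010}
Shao, X., Zhang, X. (2010). Testing for change points in time series. \emph{Journal of the American Statistical Association} 105, 1228--1240.

\bibitem[Sun(2013)]{sun2013}
Sun, Y. (2013). A heteroskedasticity and autocorrelation robust $F$ test using an orthonormal series variance estimator. \emph{Econometrics Journal} 16, 1--26.

\bibitem[Wang and Xu(2019)]{wang2019}
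Wang, Y., Xu, Z. (2019). Generalized phase retrieval: measurement number, matrix recovery and beyond. \emph{Applied and Computational Harmonic Analysis} 47, 423--446.

\bibitem[Wijsman(1958)]{wijsman1958}
Wijsman, R.A. (1958). Incomplete sufficient statistics and similar tests. \emph{Annals of Mathematical Statistics} 29, 1028--1045.

\bibitem[Zhou(2013)]{zhou2013}
Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. \emph{Journal of the American Statistical Association} 108, 726--740.

\end{thebibliography}

\end{document}
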